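\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pp}{\mathsf{p}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax Rates, up to Logarithms, for Conditional Quantiles in Varying Coefficient Spatial Autoregressive Models with Sparse Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the quantiles of one site, given all other sites, can be estimated in a partially linear varying coefficient spatial autoregression with unknown error distribution. Because of feedback, these quantiles differ from the index fitted by instrumental variable quantile regression and depend on a product of error densities. We assume i.i.d.\ errors with exponential tails, coefficient functions of H\"older order $r\ge1$, a bounded nondegenerate design, and a spatial coefficient bounded away from $0$ and $\pm1$. The weights are row-standardized, their nonzero entries are bounded below, and their graph has polynomial growth. Up to logarithmic factors, the minimax rate in integrated absolute error is found for two kinds of weights. If the weights are dispersed, as continuously distributed random weights are, the rate is $n^{-r/(2r+1)}$ over error densities bounded in $L^2$, with no smoothness condition. If they take a bounded number of values, as contiguity weights do, the rate over densities of $L^2$-smoothness $s\in(0,1/2]$ is $\max\{n^{-r/(2r+1)},n^{-2sr/(2sr+1)}\}$. The lower bounds hold even when the error density is known.
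\end{abstract}

\section{Introduction}

Spatial autoregressive models describe outcomes, such as house prices, that are determined jointly with the outcomes of neighbouring units. Their coefficients can be estimated in many ways. Lee (2004) analysed the quasi-maximum likelihood estimator, and Su and Jin (2010) extended it to partially linear models. Dai, Li and Tian (2016) combined B-splines with the instrumental variable quantile regression (IVQR) of Chernozhukov and Hansen (2006) in a model with varying coefficients. Their stated aim was to recover conditional quantile curves while leaving the error distribution unspecified, and the curves they defined are the quantiles of $y_i$ given the covariates and all other responses. These are the curves needed for a prediction interval at one site when the others have been observed.

However, IVQR estimates a structural quantile, an interpretation also stressed by Fidan et al.\ (2026). In a simultaneous system this is not the conditional quantile (Besag, 1974), and much less is known about the latter. Kelejian and Prucha (2007), Goulard et al.\ (2017) and Gupta and Hidalgo (2023) studied linear point predictors. Hallin et al.\ (2009) developed local smoothing for spatial conditional quantiles, but on a square lattice the present target is already a function of twelve other responses. Gouri\'eroux and Jasiak (2024) treated the analogous problem for noncausal time series by inserting kernel estimates into a formula for the predictive density. The closest rate results concern convolutions. Frees (1994), Schick and Wefelmeyer (2007) and Chesneau et al.\ (2013) showed that a convolution of densities can be estimated much faster than its factors. When the errors are unobserved, Schick and Wefelmeyer (2007) require their density to have a bounded, integrable derivative. We know of no minimax result for conditional quantiles in a simultaneous spatial model with unknown error law.

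In this paper, we obtain the minimax rate up to logarithmic factors. We work with i.i.d.\ errors having exponential tails, sparse weights, a spatial coefficient bounded away from $0$ and $\pm1$, and a nondegenerate design; the precise conditions are in Sections \ref{sec:method} and \ref{sec:lower}. Let $r\ge1$ be the H\"older order of the varying coefficients and $s$ the $L^2$-smoothness of the error density. The answer depends on the numerical values of the weights, and not only on their graph:
\begin{center}
\begin{tabular}{lll}\toprule
Nonzero weights & Error density & Minimax rate\\ \midrule
dispersed & bounded in $L^2$ ($s=0$) & $n^{-r/(2r+1)}$\\
boundedly many values & $1/(2r+2)\le s\le1/2$ & $n^{-r/(2r+1)}$\\
boundedly many values & $0<s<1/(2r+2)$ & $n^{-2sr/(2sr+1)}$\\ \bottomrule
\end{tabular}
\end{center}
In every row the rate is the same as if the error density were revealed. In the first row the rate of one-dimensional regression is attained over a class in which the density itself cannot be estimated uniformly in $L^2$. No instruments are needed. We also give a deterministic inequality, for independent and possibly heteroscedastic errors with densities of bounded variation, that converts an IVQR fit into conditional quantiles.

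The main difficulty is that a rough error density makes the conditional quantile very sensitive to errors in the residuals. Roughness also makes the coefficients easier to estimate, as is classical for location models (Ibragimov and Has'minskii, 1981). We balance these effects frequency by frequency, without knowing the density and in the presence of an endogenous regressor. Our estimator follows the minimum distance principle of Yatracos (1985). The proofs also borrow Fourier bounds for multilinear averages and dissociated sets from additive combinatorics (Chang, 2002; Tao and Vu, 2006), and the velocity averaging argument of Golse et al.\ (1988).

Section \ref{sec:model} describes the model and the target. Section \ref{sec:method} gives the estimator and the upper bounds, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:con} concludes. All theorems are proved in the Appendix.

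\section{The Models}\label{sec:model}

We observe one realization of
\begin{equation}\label{mod}
y_i=\rho\sum_{j=1}^nw_{ij}y_j+m_i+\varepsilon_i,\qquad m_i=X_i^\top\beta+Z_i^\top\gamma(U_i),\qquad i=1,\dots,n.
\end{equation}
The matrix $W=(w_{ij})$ and the covariates $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, $U_i\in[0,1]$ are fixed, and the errors are independent. Put
$$S(\varrho)=I-\varrho W,\qquad G(\varrho)=WS(\varrho)^{-1},\qquad S=S(\rho),\qquad G=G(\rho),$$
so that $Sy=m+\varepsilon$. Let $g_j$ be the density of $m_j+\varepsilon_j$. The response $y_i$ enters the equations indexed by $N_i=\{i\}\cup\{j:w_{ji}\ne0\}$. Hence its conditional density given $y_{-i}=(y_j)_{j\neq i}$ is proportional to
\begin{equation}\label{cond}
y_i\longmapsto\prod_{j\in N_i}g_j\big((Sy)_j\big).
\end{equation}
Our target is the quantile function $Q_i(\tau|y_{-i})$ of this density. It is set to zero where \eqref{cond} cannot be normalized.

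The structural quantile is $\rho(Wy)_i+q_i(\tau)$, where $q_i$ is the quantile function of $g_i$. It agrees with $Q_i$ at all levels only if $\varepsilon_i$ is independent of $y_{-i}$. With finite variances this fails whenever $\rho\ne0$ and $N_i\neq\{i\}$, because $\mathrm{Cov}(\varepsilon_i,y_j)=(S^{-1})_{ji}\mathrm{Var}(\varepsilon_i)$. For example, take i.i.d.\ normal errors on a long cycle with weights $1/2$. The slope of $Q_i$ in $y_{i+1}$ is $\rho/(1+\rho^2/2)$, whereas the structural slope is $\rho/2$. For other error laws $Q_i$ is in general nonlinear.

An estimator $\hat Q$ is a collection of functions $\hat Q_i(\cdot|\cdot)$ computed from $y$. We integrate its absolute error over the quantile level and over the law of the conditioning variables:
\begin{equation}\label{loss}
\mathcal L(\hat Q,Q)=\frac1n\sum_{i=1}^nE^*\int_0^1\big|\hat Q_i(\tau|y^*_{-i})-Q_i(\tau|y^*_{-i})\big|\,d\tau .
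\end{equation}
Here $E^*$ is the expectation over an independent copy $y^*$ of $y$.

We write $\avg_j=n^{-1}\sum_j$, $\|a\|_n^2=\avg_j|a_j|^2$ and $\br\xi=(1+|\xi|^2)^{1/2}$. The function $Q$ clipped to $[-R,R]$ is $Q^{[R]}$. A prime marks a second parameter value, and a dot marks a derivative.

\section{The proposed method}\label{sec:method}

\subsection{A multiscale minimum distance estimator}

Suppose that the errors have a common density $f$. Let $\mathcal P_s$ be the set of triples $P=(\rho,m,f)$ allowed by Assumptions 2 and 3 below, which involve a constant $L$. Put
$$\kappa=\kappa_n=n^{-r/(2r+1)}.$$
If $q=0$, we read $r=\infty$ and $\kappa=n^{-1/2}$.

Let $\mathcal V_K\subset\mathbb R^n$ be the space of vectors $m$ in \eqref{mod} for which every $\gamma_l$ is a spline, of a fixed order exceeding $r$, on $K$ equal subintervals. Let $\mathcal M_K=\{\mu\in\mathcal V_K:\|\mu\|_\infty\le\log n\}$.

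We compare empirical and theoretical characteristic functions on the bands
$$I_\Omega=\{\xi:\Omega\le\br\xi<2\Omega\},\qquad \Omega=1,2,4,\dots,\quad\Omega\le\Omega_n,$$
using $K_\Omega$ subintervals on $I_\Omega$. The estimator has two versions:
\begin{center}
\begin{tabular}{lcccc}\toprule
 & $\alpha$ & $K_\Omega$ & $\Omega_n$ & $\|g\|_*$\\ \midrule
Version I & $\dfrac{1-s}{2r+1}$ & $\lceil n\kappa^2\Omega^{2\alpha}\rceil$ & $n^{1/s}$ & $\sup_\xi|g(\xi)|\br\xi^{-\alpha}$\\[2ex]
Version II & $1/2$ & $\lceil n\kappa^2\Omega^{1/2}\rceil$ & $\kappa^{-2}$ & $\big(\int|g(\xi)|^2\br\xi^{-1}d\xi\big)^{1/2}$\\ \bottomrule
\end{tabular}
\end{center}
A \emph{test} consists of a band $I_\Omega$, a number $|\varrho|\le1-1/L$ and two vectors $\mu,\mu'\in\mathcal M_{K_\Omega}$. Given a test, let $e=S(\varrho)y-\mu$ be the residual vector. Define a matrix $H$ with zero diagonal, and a vector $h(\xi)$, by
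$$H_{jl}=\frac{G(\varrho)_{jl}}{\sum_{k\ne j}G(\varrho)_{jk}^2}\quad(l\neq j),\qquad h_j(\xi)=\frac{u_j}{\|u\|_n+\kappa\Omega^\alpha},$$
where $u_j=\ee^{\ii\xi(\mu'_j-\mu_j)}-\avg_k\ee^{\ii\xi(\mu'_k-\mu_k)}$. The statistic of the test is zero outside $I_\Omega$, and on $I_\Omega$ it is
\begin{equation}\label{stat}
T(\xi)=(T_1,T_2,T_3)(\xi)=\frac1n\sum_{j=1}^n\ee^{\ii\xi e_j}\Big(1,\ (He)_j,\ \overline{h_j(\xi)}\Big).
\end{equation}
Its three components detect errors in $f$, in $\rho$ and in $m$, respectively. The estimator is obtained in three steps.

\begin{itemize}
\item Step 1: Let $\mathsf P$ be the orthogonal projection onto $\mathcal V_{K_1}$ and $\mathsf M=I-\mathsf P$. Compute the Gaussian profile likelihood pilot
$$\tilde\rho=\underset{|\varrho|\le1-1/L}{\arg\min}\ \frac{\|\mathsf MS(\varrho)y\|_n^2}{\{\det S(\varrho)\}^{2/n}},\qquad \tilde m=\mathsf PS(\tilde\rho)y .$$
\item Step 2: Choose $\hat P=(\hat\rho,\hat m,\hat f)\in\mathcal P_s$ that minimizes, to within $1/n$,
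$$\mathsf D(P')=|\rho'-\tilde\rho|+\|m'-\tilde m\|_n+\sup_{\text{tests}}\|T-E_{P'}T\|_* .$$
\item Step 3: Insert $\hat\rho$ and $\hat g_j=\hat f(\cdot-\hat m_j)$ into \eqref{cond}. Let $\hat Q_i$ be the resulting quantile function, clipped at $\pm(\log n)^2$.
\end{itemize}

\textit{Remark 1}. The estimated curves do not cross. The objects $(\rho',m',E_{P'}T)$ lie in a separable space, so $\hat P$ can be chosen measurably from a countable set. Step 2 uses $r$, $s$ and $L$, and we do not claim that it can be computed efficiently. Remark 3 gives a simpler procedure for densities of bounded variation.

\subsection{Asymptotic theory}

Fix a constant $L\ge2$.

\textbf{Assumption 1}

(i) $W$ has nonnegative entries, zero diagonal and unit row sums. Every nonzero entry is at least $1/L$.

(ii) In the graph that joins $i$ and $j$ when $w_{ij}+w_{ji}>0$, every ball of radius $k$ has at most $(k+1)^L$ sites.

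\textbf{Assumption 2}

(i) $|X_i|,|Z_i|,|\beta|\le L$ and $1/L\le|\rho|\le1-1/L$.

(ii) Every $\gamma_l$ has H\"older norm of order $r\ge1$ at most $L$.

\textbf{Assumption 3} The errors are i.i.d.\ with mean zero and density $f$. For a given $s\in[0,1/2]$,
$$\int\ee^{|x|/L}f(x)\,dx\le L,\qquad\|f\|_2\le L,\qquad\|f(\cdot+u)-f\|_2\le2L|u|^s\quad(u\ne0).$$

For $s=0$ the last condition is automatic. Densities of bounded variation satisfy it with $s=1/2$ when $L$ is large enough. Smaller values of $s$ allow poles and rapid oscillation.

Below, $c$ and $C$ are positive constants that depend only on $L,p,q,r,s$ and the spline order, and $n\ge C$. We write $a\preceq b$ for $a\le C(\log n)^Cb$.

\begin{thm}[General Weights]\label{th:1}
Under Assumptions 1--3 with $s>0$, Version I satisfies
$$\sup_{P\in\mathcal P_s}E_P\mathcal L(\hat Q,Q)\preceq\delta_n:=\max\big\{n^{-r/(2r+1)},\ n^{-2sr/(2sr+1)}\big\}.$$
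If $q=0$, the bound is $n^{-1/2}$ for every $s>0$.
\end{thm}

Smoothness of $f$ can be dropped altogether if the columns of $W$ do not concentrate near a hyperplane. Let $w^{(i)}$ list the nonzero entries of column $i$.

\textbf{Assumption 4} For every $k\ge1$, every unit vector $a\in\mathbb R^k$ and every interval $J$ of length $|J|\ge1/n$,
$$\#\{i:\ w^{(i)}\in\mathbb R^k,\ a^\top w^{(i)}\in J\}\le n|J|(\log n)^L .$$

\begin{thm}[Dispersed Weights]\label{th:2}
Under Assumptions 1--4 with $s=0$, Version II satisfies
$$\sup_{P\in\mathcal P_0}E_P\mathcal L(\hat Q,Q)\preceq n^{-r/(2r+1)}.$$
If $q=0$, the bound is $n^{-1/2}$.
\end{thm}

\textit{Remark 2}. Fix the positions of the nonzero weights. Draw the rows independently, subject to Assumption 1, so that every nonzero weight has a density bounded by a constant. Then Assumption 4 holds with probability tending to one. Indeed, the entries of a column are independent, so $a^\top w^{(i)}$ has a bounded density. The columns split into boundedly many groups of independent columns. Chernoff's bound and a union bound over a polynomially fine net of pairs $(a,J)$ then give counts $O(\log n)$ for $|J|=1/n$.

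The next result allows heteroscedasticity and needs only first moments. Let $\mathcal B$ be the set of densities $g$ of bounded variation with $\int(1+|x|)|dg(x)|\le L$ and $\int|x|g(x)dx\le L$. Any given bounded unimodal density with a finite mean belongs to $\mathcal B$ for large $L$.

\begin{thm}[From Structural to Conditional Quantiles]\label{th:3}
Let Assumption 1 hold, $1/L\le|\rho|\le1-1/L$ and $|\rho'|<1$. Let $g_j,g_j'\in\mathcal B$ have quantile functions $q_j,q_j'$. Define $Q$ and $Q'$ by \eqref{cond} from $(\rho,g_1,\dots,g_n)$ and $(\rho',g'_1,\dots,g'_n)$, and let $y^*$ follow the first model. Then for every $R\ge1$,
$$\mathcal L(Q'^{[R]},Q^{[R]})\le CR\Big\{|\rho'-\rho|+\frac1n\sum_{j=1}^n\int_0^1|q_j'(\tau)-q_j(\tau)|\,d\tau\Big\}.$$
\end{thm}

\textit{Remark 3}. Let $\hat q_j$ be any estimate of $q_j$, for instance the IVQR fit $X_j^\top\hat\beta(\tau)+Z_j^\top\hat\gamma(\tau,U_j)$. Choose $g_j'\in\mathcal B$ whose quantile function is closest to $\hat q_j$ in $L^1(0,1)$, to within $1/n$. Then $\|q_j'-q_j\|_1\le2\|\hat q_j-q_j\|_1+1/n$, so Theorem \ref{th:3} transfers the accuracy of the structural fit to the clipped conditional quantiles. Under Assumptions 1--3 with all $g_j\in\mathcal B$, one may take $\rho'=\tilde\rho$ and let $\hat q_j$ be $\tilde m_j$ plus the empirical quantile function of the pilot residuals. The empirical distribution function of the errors has expected $L^1$ error $O(n^{-1/2})$. With Lemma \ref{lem:pilot} and $R=(\log n)^2$, this gives risk $\preceq\kappa$.

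\section{Lower bounds}\label{sec:lower}

The lower bounds require that a varying coefficient is really present.

\textbf{Assumption 5} We have $q\ge1$, and $|Z_{j1}|\ge1/L$ for at least $n/L$ sites. Every interval of length $h\ge(\log n)/n$ contains at most $Lnh$ of the $U_j$.

\begin{thm}[Minimax Lower Bounds]\label{th:4}
Let Assumptions 1--3 and 5 hold, with $L$ larger than an absolute constant.

(i) For every $s\in[0,1/2]$,
$$\inf_{\hat Q}\sup_{P\in\mathcal P_s}E_P\mathcal L(\hat Q,Q)\ge c\,n^{-r/(2r+1)}.$$

(ii) If $s>0$ and the nonzero entries of $W$ take at most $L$ distinct values, then
$$\inf_{\hat Q}\sup_{P\in\mathcal P_s}E_P\mathcal L(\hat Q,Q)\ge c\,\delta_n .$$
Both bounds remain true if the estimator is given $\rho$, $\beta$ and $f$.
\end{thm}

Part (ii) covers every row-standardized binary matrix that satisfies Assumption 1, such as contiguity and nearest-neighbour matrices. Theorems \ref{th:1}, \ref{th:2} and \ref{th:4} together give the table in the Introduction. Since $\mathcal P_s\subset\mathcal P_0$, letting $s\downarrow0$ in (ii) shows that no polynomial rate is possible over $\mathcal P_0$ for such matrices. Thus Assumption 4 cannot be removed from Theorem \ref{th:2}.

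The slower rate comes from resonance. If $f$ oscillates at the frequencies $\Omega$ and $\rho w_{ji}\Omega+1$, the factors $i$ and $j$ in \eqref{cond} combine into a slow oscillation, which moves the quantiles. Its phase depends on $m$ at the fine scale $1/\Omega$. With repeated weights this happens at a fixed fraction of the sites at once.

\section{Conclusion}\label{sec:con}

Under Assumptions 1--3 and 5, we have found the minimax rate, up to logarithms, for the conditional quantiles of a partially linear varying coefficient spatial autoregression with either dispersed or repeated weights. In both cases, ignorance of the error distribution costs at most a logarithmic factor. Roughness of that distribution has a polynomial cost in the second case only, and then exactly when $s<1/(2r+2)$.

The results concern error integrated over quantile levels. They do not cover a spatial coefficient that varies with the level, or arbitrarily small nonzero weights such as the geometric weights in the simulations of Dai, Li and Tian (2016). Adaptation to $(r,s)$ and efficient computation for rough densities remain open.

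\section*{Appendix: Proofs}
\setcounter{section}{1}\renewcommand{\thesection}{\Alph{section}}
\setcounter{equation}{0}\setcounter{lem}{0}

Except in Lemma \ref{lem:red} and the proof of Theorem \ref{th:3}, $R=(\log n)^2$. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. Let $I^*$ be the union of the bands. Every admissible $m$ has an approximant in $\mathcal M_K$ with maximal error at most $CK^{-r}$, and $\dim\mathcal V_K\le CK$ (Schumaker, 1981). The error is zero if $q=0$.

The Neumann series gives $|G(\varrho)_{jl}|\le C(1-1/L)^{\mathrm{dist}(j,l)}$. By Assumption 1(ii), the matrices $S(\varrho)^{\pm1}$ and $G(\varrho)$ have bounded absolute row and column sums, and hence bounded operator norms. They are also Lipschitz in $\varrho$ in these norms.

Let $g$ be row $j$ of $G(\varrho)$ with its diagonal entry set to zero. The $(j,j)$ entry of $G(\varrho)S(\varrho)=W$ gives $|G(\varrho)_{jj}|\le C|g|$. The whole row then gives $1/L\le C|g|$. Thus
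\begin{equation}\label{offdiag}
\sum_{l\ne j}G(\varrho)_{jl}^2\ge c,
\end{equation}
and $H$ also has bounded row and column sums. We begin with six lemmas.

\begin{lem}\label{lem:cf}
Let $f$ satisfy Assumption 3, with characteristic function $\phi$ and variance $\sigma^2$.

(a) $|\phi(\xi)|\le\exp\{-c\min(1,\xi^2)\}$ and $c\le\sigma^2\le C$. For $|\xi|\le c$, $(\dot\phi/\phi)(\xi)=-\sigma^2\xi+O(\xi^2)$.

(b) If $s>0$ and $s_n=s-1/\log n$, then $|\phi(\xi)|\preceq\br\xi^{-s}+1/n$ and $\int\br\xi^{2s_n}|\phi|^2\preceq1$.

(c) Let $\chi(\xi)=\min(1,\br\xi|t|)$ for some $t$, and $M(\xi)=\sup_{|u|\le L}|\dot\phi(\xi+u)|$. Then $\|\chi M1_{I^*}\|_*\preceq\|\chi\phi\|_*+1/n$.
\end{lem}

\textbf{Proof.} (a) We have $1-|\phi(\xi)|^2=E(1-\cos\xi V)$ with $V=\varepsilon_1-\varepsilon_2$. The density of $V$ is at most $\|f\|_2^2$, and $P(|V|\le C)\ge1/2$. The set $\{|v|\le C:1-\cos\xi v\le a\min(1,\xi^2)\}$ has measure $O(\sqrt a)$, uniformly in $\xi\neq0$. A small constant $a$ gives the first claim, and hence $\sigma^2\ge c$. The rest follows from the moment bound and Taylor's formula.

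(b) For $|\xi|\ge1$ we have $2|\phi(\xi)|\le\|f(\cdot+\pi/\xi)-f\|_1$. Apply Cauchy--Schwarz on $[-R,R]$; the remaining part is negligible. Next, Plancherel's theorem with shift $1/\Omega$ gives $\int_{\Omega\le|\xi|\le2\Omega}|\phi|^2\le C\Omega^{-2s}$. Sum over dyadic $\Omega$.

(c) Let $\psi$ be smooth and compactly supported, with $\psi=1$ on $[-1,1]$. Up to a negligible error, $\dot\phi(\xi+u)$ is the Fourier transform at $\xi$ of $\ii x\ee^{\ii ux}\psi(x/R)f(x)$. So $M\le CR^2\,|\phi|*\br\cdot^{-4}$ up to a negligible error. A shift by $v$ changes $\chi(\xi)\br\xi^{-\alpha}$ by a factor of at most $C\br v^2$. Minkowski's inequality completes the proof. \hfill$\square$

\begin{lem}\label{lem:span}
Fix $a>0$. Every set $\Lambda\subset[-n^a,n^a]$ contains $k=O(\log n)$ points $x_1,\dots,x_k$ such that each $x\in\Lambda$ is within $n^{-2}$ of a sum $\sum_l\sigma_lx_l$ with $\sigma_l\in\{-1,0,1\}$.
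\end{lem}

\textbf{Proof.} Take a longest sequence in $\Lambda$ whose $2^k$ subset sums are pairwise more than $n^{-2}$ apart. Then $2^k\le1+2kn^{a+2}$. After $x$ is appended, two subset sums are within $n^{-2}$, and exactly one of them contains the new term. \hfill$\square$

\medskip
In the next two proofs we condition on $\max_l|\varepsilon_l|\le R$, whose complement has negligible probability. The errors remain i.i.d.\ with a density bounded in $L^2$, and the expectations that occur change negligibly.

\begin{lem}\label{lem:pilot}
Under Assumptions 1--3, $|\tilde\rho-\rho|+\|\tilde m-m\|_n\preceq\kappa$ with probability at least $1-C/n$.
\end{lem}

\textbf{Proof.} Put $t=\rho-\varrho$ and $A=S(\varrho)S^{-1}=I+tG$. The pilot minimizes $\|\mathsf MA(m+\varepsilon)\|_n^2/(\det A)^{2/n}$. We have $\|\mathsf Mm\|_n\le C\kappa$. With probability at least $1-C/n$, the following also hold.
\begin{itemize}
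\item $\|\mathsf P\varepsilon\|_n+\|\mathsf PG\varepsilon\|_n\preceq\kappa$, by Hoeffding's inequality along an orthonormal basis of $\mathcal V_{K_1}$.
\item The inner products of $\mathsf MGm$ with $\varepsilon$ and with $G\varepsilon$ are $\preceq\sqrt n$ in absolute value, by the same inequality.
\item $\varepsilon^\top\varepsilon$, $\varepsilon^\top G\varepsilon$ and $|G\varepsilon|^2$ differ from their means by $\preceq\sqrt n$, by the bounded differences inequality.
\end{itemize}
So the numerator equals $\sigma^2\|A\|_F^2/n+t^2\|\mathsf MGm\|_n^2$ plus a quadratic in $t$ whose coefficients are $\preceq\kappa$ in absolute value.

The eigenvalues of $A^\top A$ lie in $[c,C]$; let $\lambda=\|A\|_F^2/n$ be their mean. Strong concavity of the logarithm gives
$$\frac{\lambda}{(\det A)^{2/n}}\ge1+\frac cn\|A^\top A-\lambda I\|_F^2\ge1+\frac{c'}n\|V\|_F^2,\qquad V=S(\varrho)^\top S(\varrho)-\lambda S^\top S.$$
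The matrix $V$ has $O(n)$ nonzero entries. With $k=\|W\|_F^2/n\le1$, both
$$n^{-1}\mathbf 1^\top V\mathbf 1=(1-\varrho)^2-\lambda(1-\rho)^2\quad\text{and}\quad n^{-1}\mathrm{tr}\,V=1+k\varrho^2-\lambda(1+k\rho^2)$$
are therefore $O(\|V\|_F/\sqrt n)$. The function $(1+k\varrho^2)/(1-\varrho)^2$ has derivative $2(1+k\varrho)/(1-\varrho)^3\ge c$. Hence $|t|\le C\|V\|_F/\sqrt n$.

Since $(\det A)^{-2/n}$ is bounded and Lipschitz in $t$, the objective exceeds its value at $t=0$ by at least $ct^2-C(\log n)^C\kappa|t|$. Thus $|t|\preceq\kappa$ at the minimizer. Finally, $\tilde m-m=-\mathsf Mm+\mathsf P\varepsilon+t\mathsf PWy$. \hfill$\square$

\begin{lem}\label{lem:conc}
Under Assumptions 1--3, in either version, $\sup_{\rm tests}\|T-E_PT\|_*\preceq\kappa$ with probability at least $1-C/n$.
\end{lem}

\textbf{Proof.} Fix a band. Both $T$ and $E_PT$ are $n^C$-Lipschitz in $(\varrho,\mu,\mu',\xi)$. A sufficiently fine net of these arguments has at most $\exp(CK_\Omega\log n)$ points. Put $x=K_\Omega R$. It suffices to treat one test, and in Version I one frequency, with failure probability $\preceq\ee^{-x}$.

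We have $e=A(m+\varepsilon)-\mu$ with $A=S(\varrho)S^{-1}$. In $A\varepsilon$ and $HA\varepsilon$, delete the matrix entries between sites at distance greater than $R$. Since $|\xi|\le n^C$, this changes $T$ negligibly. By Assumption 1(ii), the sites can be split into $\preceq1$ groups within which all distances exceed $2R$. The summands of \eqref{stat} in one group are independent, and we treat each group separately. Note that $|(He)_j|\preceq1$, $\|h(\xi)\|_n\le1$ and $|h_j(\xi)|\le2/(\kappa\Omega^\alpha)$.

In Version I, Hoeffding's inequality gives $|T-E_PT|\preceq\sqrt{x/n}\preceq\kappa\Omega^\alpha$, as required.

In Version II, $\|\cdot\|_*$ is equivalent on the band to the norm $\|\cdot\|$ of $L^2(I_\Omega,d\xi/\Omega)$. We use Talagrand's inequality (Massart, 2000) in the following form. Let $V_j$ be independent centred elements of a separable Hilbert space, with $\|V_j\|\le B$, and let $v=\sup_{\|\psi\|\le1}\sum_jE|(V_j,\psi)|^2$. Then, with probability at least $1-\ee^{-x}$,
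\begin{equation}\label{tal}
\Big\|\sum_jV_j\Big\|\le C\Big\{\Big(\sum_jE\|V_j\|^2\Big)^{1/2}+\sqrt{vx}+Bx\Big\}.
\end{equation}
Let $V_j$ be the centred summands of one component of $T$, including the factor $1/n$. Then $\sum_jE\|V_j\|^2\preceq1/n$. Since $\Omega\le\kappa^{-2}$, we may take $B\preceq1/(n\kappa\sqrt\Omega)$.

To bound $v$, note that $A$ has a bounded inverse and bounded absolute row sums. So each row has an entry of modulus at least $c$, and $e_j$ has a density bounded in $L^2$. The function $g_j(z)=\int_{I_\Omega}\ee^{\ii\xi z}\overline{h_j\psi}\,d\xi/\Omega$ satisfies $\|g_j\|_\infty\le C\|h_j\psi\|$ and $\|g_j\|_2\le C\Omega^{-1/2}\|h_j\psi\|$. Therefore
$$E|g_j(e_j)|^2\le C\|g_j\|_\infty\|g_j\|_2\le C\Omega^{-1/2}\|h_j\psi\|^2 .$$
As $\sum_j\|h_j\psi\|^2\le n$, we get $v\preceq1/(n\sqrt\Omega)$ for $T_3$. The same argument with $h_j=1$ covers $T_1$ and $T_2$. Since $x\preceq n\kappa^2\sqrt\Omega$, each term in \eqref{tal} is $\preceq\kappa$. \hfill$\square$

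\medskip
The next lemma is the central step. It shows that two models which agree on the tests have close coefficients at every frequency where the error density has appreciable energy. For $P,P'\in\mathcal P_s$, with characteristic functions $\phi,\phi'$, put
$$t=\rho-\rho',\quad\Delta=m'-m,\quad\Phi=|\phi|+|\phi'|,\quad\chi(\xi)=\min(1,\br\xi|t|),\quad D_j(\xi)=\phi(\xi)-\phi'(\xi)\ee^{\ii\xi\Delta_j}.$$

\begin{lem}\label{lem:comp}
In either version, suppose that $|t|+\|\Delta\|_n+\sup_{\rm tests}\|E_PT-E_{P'}T\|_*\preceq\kappa$. Then
$$\|\chi\Phi\|_*\preceq\kappa\qquad\text{and}\qquad\big\|\,\|D(\cdot)\|_n\big\|_*\preceq\kappa .$$
\end{lem}

\textbf{Proof.} Let $\eta$ denote a nonnegative function with $\|\eta\|_*\preceq\kappa$, which may change from line to line. The following functions are of this kind, where $\Omega$ is the index of the band containing $\xi$:
\begin{equation}\label{eta}
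\kappa1_{I^*},\qquad\Phi1_{\mathbb R\setminus I^*},\qquad\kappa\br\xi^\alpha\Phi,\qquad\br\xi K_\Omega^{-r}\Phi1_{I^*}.
\end{equation}
In Version I this follows from Lemma \ref{lem:cf}(b) and $1-s-2\alpha r=\alpha$. In Version II it follows from $\|\Phi\|_2\le C$ and $r\ge1$.

On each band use the test with $\varrho=\rho$ in which $\mu,\mu'$ are the spline approximants of $m,m'$. There are $O(\log n)$ bands, so $|E_PT-E_{P'}T|\le\eta$ on $I^*$.

Under $P$ we have $e=\varepsilon+m-\mu$. Since $H_{jj}=0$, $E\varepsilon=0$ and $\sum_jh_j=0$, \eqref{eta} gives $E_PT=(\phi,0,0)+O(\eta)$. Hence
\begin{equation}\label{match}
E_{P'}T=(\phi,0,0)+O(\eta)\quad\text{on }I^*.
\end{equation}
Under $P'$ we have $e=A\varepsilon+a$, where $G'=G(\rho')$, $A=I-tG'$ and $a=m'-\mu-tG'm'$. Here $\|a\|_n\preceq\kappa$, and
\begin{equation}\label{Psi}
\Psi_j(\xi):=E_{P'}\ee^{\ii\xi e_j}=\ee^{\ii\xi a_j}\phi'(\xi A_{jj})\prod_{l\ne j}\phi'(-\xi tG'_{jl}).
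\end{equation}

\textit{The spatial coefficient.} Put $\phi^\sharp(\xi)=\avg_j|\phi'(\xi A_{jj})|$. The first component of \eqref{match} reads $\avg_j\Psi_j=\phi+O(\eta)$. With Lemma \ref{lem:cf}(a) and \eqref{offdiag}, it gives
\begin{equation}\label{large}
|\phi(\xi)|\le\exp\{-c\min(1,\xi^2t^2)\}\,\phi^\sharp(\xi)+\eta(\xi).
\end{equation}
Now let $|\xi t|\le c_0$, a small constant. For $l\ne j$, Lemma \ref{lem:cf}(a) gives
$$E_{P'}\big[\varepsilon_l\ee^{\ii\xi e_j}\big]=-\ii\Psi_j\cdot(\dot\phi'/\phi')(-\xi tG'_{jl})=\Psi_j\{-\ii\sigma'^2\xi tG'_{jl}+O(\xi^2t^2)\}.$$
Also $He=H\varepsilon-tHG'\varepsilon+Ha$ and $\sum_lH_{jl}G'_{jl}=1+O(|t|)$. Therefore
$$E_{P'}T_2=-\ii\sigma'^2\xi t\,\avg_j\Psi_j+O(\xi^2t^2\phi^\sharp)+O(|t|+\|a\|_n).$$
The first two components of \eqref{match} now yield
\begin{equation}\label{small}
|\xi t|\,|\phi(\xi)|\le C\xi^2t^2\phi^\sharp(\xi)+\eta(\xi).
\end{equation}
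Choose $c_0$ with $Cc_0\le1/2$. Use \eqref{small} for $|\xi t|\le c_0$, \eqref{large} for $|\xi t|>c_0$, and \eqref{eta} outside $I^*$. For some $c_1>0$ we obtain
$$\chi|\phi|\le(1-c_1)\chi\phi^\sharp+\eta\quad\text{on }\mathbb R.$$
Since $A_{jj}=1+O(|t|)$, a change of variable gives $\|\chi\phi'(A_{jj}\,\cdot)\|_*\le(1+C|t|)\|\chi\phi'\|_*$. Thus
$$\|\chi\phi\|_*\le(1-c_1/2)\|\chi\phi'\|_*+\|\eta\|_*.$$
The hypothesis is symmetric in $P$ and $P'$, so the same holds with $\phi$ and $\phi'$ exchanged. Both norms are finite, and adding the two inequalities proves $\|\chi\Phi\|_*\preceq\kappa$.

\textit{The regression function.} We claim that on $I^*$
\begin{equation}\label{claim}
\big\|\Psi(\xi)-\phi'(\xi)\ee^{\ii\xi(\mu'-\mu)}\big\|_n\le\eta(\xi).
\end{equation}
For $|\xi t|\le1$, \eqref{Psi} bounds each coordinate by $C\chi(M'+|\phi'|)+C|\xi|K_\Omega^{-r}|\phi'|$, where $M'$ is the function $M$ of Lemma \ref{lem:cf}(c) for $\phi'$. This is of type $\eta$ by that lemma and the first part. For $|\xi t|>1$ we have $\chi=1$, and coordinate $j$ is at most $\chi|\phi'(\xi A_{jj})|+\chi|\phi'(\xi)|$. The first part applies again, with Fubini's theorem in Version II. This proves \eqref{claim}.

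Insert \eqref{claim} into the first and third components of \eqref{match}:
$$\big|\phi-\phi'\avg_j\ee^{\ii\xi(\mu'_j-\mu_j)}\big|\le\eta,\qquad|\phi'|\frac{\|u\|_n^2}{\|u\|_n+\kappa\Omega^\alpha}\le\eta .$$
The fraction is at least $\|u\|_n-\kappa\Omega^\alpha$, so $|\phi'|\,\|u\|_n\le\eta$ by \eqref{eta}. Hence $\|\phi-\phi'\ee^{\ii\xi(\mu'-\mu)}\|_n\le\eta$. By \eqref{eta} we may replace $\mu'-\mu$ by $\Delta$ and extend the bound beyond $I^*$. \hfill$\square$

\medskip
The last lemma reduces the loss at site $i$ to an integral of bounded dimension. Consider two models $(\rho,(g_j))$ and $(\rho',(g'_j))$, and let $t=\rho-\rho'$. Write $N=N_i$. Let $b_i(\varrho)\in\mathbb R^N$ be column $i$ of $S(\varrho)$ restricted to $N$, and $b=b_i(\rho)$. Its $i$th entry is $1$, and all its entries have modulus between $L^{-2}$ and $1$. For $x\in\mathbb R^N$ and $0\le u\le1$ put
$$\pp(x)=\prod_{j\in N}g_j(x_j),\qquad\pp'(x)=\prod_{j\in N}g'_j(x_j),\qquad\mathcal A_ux=x+ut(G_{NN}x+o),$$
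where $o=G_{NN^c}(Sy^*)_{N^c}$. Use the coordinates $x=z+bv$ with $z_i=0$, which have Jacobian one. Define $Jg(z,v)=\int_{-\infty}^vg(z+bv')dv'$ and
$$\mathcal N(g)=\int\sup_{|I|=2R}\int_I\big\{|Jg(z,v)|+|Jg(z,\infty)|\big\}\,dv\,dz,$$
where $I$ ranges over intervals. This is a seminorm, and $\mathcal N(g)\le4R\|g\|_1$.

\begin{lem}\label{lem:red}
For every $R>0$, the conditional expectation of $\int_0^1|Q_i'^{[R]}-Q_i^{[R]}|\,d\tau$ given $(Sy^*)_{N^c}$ is at most $\mathcal N(\pp-\pp'\circ\mathcal A_1)$.
\end{lem}

\textbf{Proof.} The vector $x=(Sy^*)_N$ has density $\pp$ and is independent of $(Sy^*)_{N^c}$. Changing $y_i^*$ alone translates $v$ and leaves $z$ and $(Sy^*)_{N^c}$ fixed. Also $(S(\rho')y^*)_N=\mathcal A_1x$, because $S(\rho')=(I+tG)S$. So the two conditional distribution functions $F,F'$ of $v$ are the normalized versions of $J\pp(z,\cdot)$ and $J(\pp'\circ\mathcal A_1)(z,\cdot)$. With $g=\pp-\pp'\circ\mathcal A_1$,
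$$J\pp(z,\infty)\{F(v)-F'(v)\}=Jg(z,v)-F'(v)Jg(z,\infty).$$
This also holds when the second normalizing constant is zero. The density of $z$ is $J\pp(z,\infty)$. The $L^1$ distance between the clipped quantile functions is the integral of $|F-F'|$ over an interval of length $2R$. \hfill$\square$

\subsection*{1\quad Proof of Theorems \ref{th:1} and \ref{th:2}}

By Lemmas \ref{lem:pilot} and \ref{lem:conc}, $\mathsf D(P)\preceq\kappa$ with probability at least $1-C/n$. On the complement the loss is at most $R+C$. On this event also $\mathsf D(\hat P)\preceq\kappa$, so Lemma \ref{lem:comp} applies to $P'=\hat P$. From now on $P'$ is fixed. Since $y_i^*$ has a bounded exponential moment, replacing $Q$ by $Q^{[R]}$ changes the loss negligibly. Let $\ell_i=E^*\int_0^1|Q_i'^{[R]}-Q_i^{[R]}|\,d\tau$.

\textit{Step 1: a Fourier bound for the loss.} Let $\partial_b$ be the derivative in direction $b$. For $g\in L^2(\mathbb R^N)$ with Fourier transform $\widehat g$, put
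$$\|g\|_b^2=\|(1+\partial_b)^{-1}g\|_2^2=(2\pi)^{-|N|}\int\frac{|\widehat g(\xi)|^2}{\br{b^\top\xi}^2}\,d\xi .$$
Write $k=(1+\partial_b)^{-1}g$. We need three facts.

First, $\psi g=(1+\partial_b)(\psi k)-k\,\partial_b\psi$. Hence $\|\psi g\|_b\le(\|\psi\|_\infty+\|\partial_b\psi\|_\infty)\|g\|_b$.

Second, let $g$ be supported in $[-2R,2R]^N$. Then $Jg=k+Jk$, and $k$ vanishes if $v<-2R$ or $|z|>CR$. Moreover $Jg$ is constant in $v\ge2R$. Cauchy--Schwarz gives $\mathcal N(g)\preceq\|g\|_b$.

Third, $GS=W$ shows that the linear part of $\mathcal A_u$ maps $b$ to $b_i(\rho-ut)$. Hence $\|g\circ\mathcal A_u\|_b\le C\|g\|_{b_i(\rho-ut)}$. As $t$ is small, $\rho$ and $\rho'$ have the same sign, so $|\rho-ut|\ge1/L$.

Except with negligible probability, $|o|\le CR$. Then $\pp$ and $\pp'\circ\mathcal A_1$ have negligible mass outside $[-R,R]^N$. Let $\psi$ be a cutoff with bounded gradient that equals one on this cube and vanishes outside its double. By Lemma \ref{lem:red}, it remains to bound $\|\psi(\pp-\pp'\circ\mathcal A_1)\|_b$.

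For a function $B\ge0$ on $\mathbb R$, define
$$\Gamma_i(B;\varrho)^2=\sum_{j\in N_i}\int_{\mathbb R^{N_i}}B(\xi_j)^2\prod_{l\in N_i\setminus\{j\}}\Phi(\xi_l)^2\,\frac{d\xi}{\br{b_i(\varrho)^\top\xi}^2}.$$
Changing one factor at a time gives $\|\pp-\pp'\|_b\le\sum_{j\in N}\Gamma_i(|D_j|;\rho)$.

If $t\ne0$, let $\pp^\circ$ be obtained from $\pp'$ by convolving every factor with the uniform density on $[-|t|,|t|]$. Then
$$\pp'\circ\mathcal A_1-\pp'=(\pp'-\pp^\circ)\circ\mathcal A_1-(\pp'-\pp^\circ)+\int_0^1\sum_{j\in N}(G_{NN}x+o)_j\,(t\partial_j\pp^\circ)\circ\mathcal A_u\,du .$$
Each of $\pp'-\pp^\circ$ and $t\partial_j\pp^\circ$ is a sum of at most $|N|$ products of univariate functions. In each product one factor has Fourier transform bounded by $2\chi\Phi$, and the others by $\Phi$. This is because $|1-\sin(\xi t)/(\xi t)|\le2\chi$ and $|\sin\xi t|\le\chi$. The multipliers $\psi\cdot(G_{NN}x+o)_j$ and their gradients are $O(R)$. The three facts therefore give
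\begin{equation}\label{main}
\avg_i\ell_i\preceq\avg_i\sum_{j\in N_i}\Gamma_i(|D_j|;\rho)+\sup_{0\le u\le1}\avg_i\Gamma_i(\chi\Phi;\rho-ut)+\frac1n .
\end{equation}

\textit{Step 2: completion of the proof of Theorem \ref{th:1}.} Let $1/L\le|\varrho|\le1$. The entries of $b_i(\varrho)$ are bounded away from zero, so
$$\br{\xi_j}\le C\br{b_i(\varrho)^\top\xi}\prod_{l\ne j}\br{\xi_l}.$$
Raise this to the power $2s_n$ and integrate over $\xi_j$ first. Since $\int\br v^{2s_n-2}dv\preceq1$, Lemma \ref{lem:cf}(b) gives
$$\Gamma_i(B;\varrho)\preceq\sup_\xi B(\xi)\br\xi^{-s_n}.$$
Suppose that $B\le\Phi$. Frequencies with $\br\xi>\Omega_n$ contribute $O(1/n)$. For the others, $\br\xi^{-s_n}\le C\br\xi^{-s}$ and $B\preceq\min\{\|B\|_*\br\xi^\alpha,\br\xi^{-s}\}$. Bounding the minimum by a weighted geometric mean,
\begin{equation}\label{interp}
\Gamma_i(B;\varrho)\preceq\|B\|_*^\nu+\frac1n,\qquad\nu=\min\Big\{1,\frac{2s}{s+\alpha}\Big\}.
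\end{equation}
Since $s+\alpha=(2sr+1)/(2r+1)$, we have $\kappa^\nu=\delta_n$. If $q=0$, then $\alpha=0$ and $\nu=1$. Each $j$ lies in boundedly many $N_i$. By \eqref{main}, \eqref{interp}, Lemma \ref{lem:comp} and Jensen's inequality, it remains to prove
\begin{equation}\label{swap}
\avg_j\|D_j\|_*\preceq\kappa .
\end{equation}
Lemma \ref{lem:comp} has the supremum over $\xi$ outside the average, and we must move it inside.

Put $a(\xi)=|\phi'(\xi)|\br\xi^{-\alpha}$ and $v_j(\xi)=\avg_l|\ee^{\ii\xi(\Delta_j-\Delta_l)}-1|$. Then $av_j=\br\xi^{-\alpha}\avg_l|D_j-D_l|$. So Lemma \ref{lem:comp} gives
$$\|D_j\|_*\preceq\kappa+\sup_\xi a(\xi)v_j(\xi),\qquad\sup_\xi a(\xi)\avg_jv_j(\xi)\preceq\kappa .$$
Frequencies with $a\le1/n$ or $|\xi|>\Omega_n$ contribute $\preceq1/n$. Split the others into $O(\log n)$ sets $\Lambda$, on each of which $a$ varies by a factor of at most two. Choose $\xi_1,\dots,\xi_k\in\Lambda$ by Lemma \ref{lem:span}. Each $v_j$ is even, subadditive and $C$-Lipschitz, so $\sup_\Lambda v_j\le\sum_lv_j(\xi_l)+Cn^{-2}$. Therefore
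$$\avg_j\sup_\Lambda av_j\le2\sum_{l=1}^ka(\xi_l)\avg_jv_j(\xi_l)+Cn^{-2}\preceq\kappa .$$
Summing over the sets $\Lambda$ proves \eqref{swap} and Theorem \ref{th:1}.

\textit{Step 3: completion of the proof of Theorem \ref{th:2}.} Consider the sites with $|N_i|=k+1$. Write $\xi=(\xi_0,\xi_+)\in\mathbb R\times\mathbb R^k$, so that $b_i(\varrho)^\top\xi=\xi_0-\varrho\,\xi_+^\top w^{(i)}$. For $1/L\le|\varrho|\le1$,
$$\frac1n\sum_{i:|N_i|=k+1}\br{b_i(\varrho)^\top\xi}^{-2}\preceq\br\xi^{-1}+\frac1n .$$
This is clear if $|\xi|\le1$, or if $|\xi_+|\le c|\xi_0|$ for a small $c$. Otherwise, Assumption 4 shows that $b_i(\varrho)^\top\xi$ falls in any unit interval for a fraction $\preceq|\xi|^{-1}+n^{-1}$ of the sites, and we sum over unit intervals. Recall that $\|\Phi\|_2\le C$. For any $B\preceq\Phi$ that does not depend on $i$, it follows that
\begin{equation}\label{average}
\avg_i\Gamma_i(B;\varrho)^2\preceq\|B\|_*^2+\frac1n .
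\end{equation}
By Lemma \ref{lem:comp}, the second term of \eqref{main} is thus $\preceq\kappa$.

In the first term, $D_j$ varies with the site. We bound it by a few common envelopes. By Lemma \ref{lem:comp} and Fubini's theorem, $\avg_j\|D_j\|_*^2\preceq\kappa^2$. Choose $j_0$ with $\|D_{j_0}\|_*\preceq\kappa$, and put
$$B_x(\xi)=|\phi'(\xi)|\,|\ee^{\ii\xi x}-1|,\qquad x_j=\Delta_j-\Delta_{j_0},\qquad a_j=\|B_{x_j}\|_*\le C.$$
Then $B_{x_j}=|D_j-D_{j_0}|$. So $|D_j|\le|D_{j_0}|+B_{x_j}$ and $\avg_ja_j^2\preceq\kappa^2$. The contribution of $|D_{j_0}|$ is $\preceq\kappa$ by \eqref{average}.

Split the sites into $O(\log n)$ classes: one with $a_j\le\bar a:=1/n$, and the others of the form $\bar a/2<a_j\le\bar a$. If a class $\mathcal C$ contains a fraction $\theta$ of the sites, then $\theta\bar a^2\preceq\kappa^2$. Apply Lemma \ref{lem:span} to $\{x_j:j\in\mathcal C\}$, obtaining $x_{j_1},\dots,x_{j_k}$. Since $B_x$ is even and subadditive in $x$, every $j\in\mathcal C$ satisfies
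$$B_{x_j}\le B:=\sum_{l=1}^kB_{x_{j_l}}+|\phi'|\min(2,|\xi|n^{-2}).$$
Here $B\preceq\Phi$ and $\|B\|_*\preceq\bar a+1/n$. At most $C\theta n$ of the sets $N_i$ meet $\mathcal C$. Cauchy--Schwarz and \eqref{average} give
$$\avg_i\sum_{j\in N_i\cap\mathcal C}\Gamma_i(B_{x_j};\rho)\le C\sqrt\theta\,\big\{\avg_i\Gamma_i(B;\rho)^2\big\}^{1/2}\preceq\sqrt\theta\,(\bar a+n^{-1/2})\preceq\kappa .$$
Summing over the classes proves Theorem \ref{th:2}. \hfill$\square$

\subsection*{2\quad Proof of Theorem \ref{th:3}}

The left side is at most $2R$, so we may assume that $|t|$ is below a small constant. We apply Lemma \ref{lem:red}, reading derivatives as measures. The definition of $\mathcal B$ gives $\int(1+|x|)|\nabla\pp'|\le C$. Integrating along the path $\mathcal A_u$,
$$\mathcal N(\pp'\circ\mathcal A_1-\pp')\le4R\|\pp'\circ\mathcal A_1-\pp'\|_1\le CR|t|(1+|o|),$$
and $E^*|o|\le C$.

Next, $\pp-\pp'$ is a sum over $j\in N$ of terms $\dot F_j(x_j)\mathsf q_j(x_{-j})$. Here $F_j$ is the difference of the distribution functions of $g_j$ and $g_j'$, so $\|F_j\|_1=\|q_j-q_j'\|_1$. The function $\mathsf q_j$ is a product of densities in $\mathcal B$. Writing $b^{(j)}$ for the $j$th entry of $b$,
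$$b^{(j)}\dot F_j\mathsf q_j=\partial_b(F_j\mathsf q_j)-F_j\,\partial_b\mathsf q_j .$$
The operator $J$ maps the first term on the right to $F_j\mathsf q_j$, which vanishes as $v\to\infty$. So its seminorm is at most $\|F_j\|_1$. The second term has total variation at most $C\|F_j\|_1$, so its seminorm is at most $CR\|F_j\|_1$. Since $|b^{(j)}|\ge L^{-2}$, averaging over $i$ completes the proof. \hfill$\square$

\subsection*{3\quad Proof of Theorem \ref{th:4}}

If $s\ge1/(2r+2)$, then (ii) follows from (i). So in (ii) we assume $s<1/(2r+2)$.

\textit{Step 1: the submodel.} Put $\Omega=h^{-r}$, where
$$\text{(i)}\ \ h=n^{-1/(2r+1)},\ \epsilon=0;\qquad\text{(ii)}\ \ h=n^{-1/(2sr+1)},\ \epsilon=\Omega^{-s}.$$
Let $0\le\psi\le1$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Take $\beta=0$, $\gamma_l=0$ for $l\ge2$, and
$$\gamma_1(u)=c_1h^r\sum_k\omega_k\,\psi\{(u-u_0)/h-k\},\qquad\omega_k\in\{0,1\}.$$
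For a small constant $c_1$, Assumption 2(ii) holds and $|m_j|\le1/\Omega$.

For one of the choices $u_0\in\{0,h/2\}$, at least $n/(2L)$ sites $j$ have $|Z_{j1}|\ge1/L$ and lie where one of the bumps equals one. Call these sites good. In case (i) take $\rho=1/2$ and $a=0$. In case (ii), choose for each good $j$ a site $i=i(j)$ with $w_{ji}>0$. By the pigeonhole principle we can keep $cn$ good sites for which $w_{ji}$ has a common value $w$ and $\rho Z_{i1}Z_{j1}\ge0$ for a common $\rho\in\{-1/2,1/2\}$. Put $a=\rho w$.

In both cases let
$$f(x)\propto\ee^{-x^2/2}\big\{1+2\epsilon\cos\Omega x+2\epsilon\cos(a\Omega+1)x\big\}.$$
This density is even and lies between two absolute multiples of the normal density. With an absolute constant $C_0$,
$$\|f(\cdot+u)-f\|_2\le C_0\{\min(1,|u|)+\epsilon\min(1,\Omega|u|)\}\le2C_0|u|^s.$$
So Assumption 3 holds for large $L$. The Fisher information of $f$ for location is at most $C(1+\epsilon^2\Omega^2)$.

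Flipping one $\omega_k$ changes at most $Lnh$ of the $m_j$, each by at most $Cc_1/\Omega$. The squared Hellinger distance between the two laws of $(y,y^*)$ is therefore at most $Cc_1^2nh(\Omega^{-2}+\epsilon^2)\le Cc_1^2$. For small $c_1$ their total variation distance is at most $1/2$. Let $\omega$ be uniformly distributed, and suppose that a functional $\vartheta(\omega)$ changes by at least $d$ whenever a specified bit is flipped. The two-point inequality shows that every statistic $\hat\vartheta$ of $(y,y^*)$ satisfies
\begin{equation}\label{assouad}
E|\hat\vartheta-\vartheta(\omega)|\ge d/4 .
\end{equation}

\textit{Step 2: reduction to a functional.} We may assume that $\hat Q$ has finite risk. Fix $i$, and write $(Sy^*)_N=\zeta+bv$, now with $\zeta\perp b$. Knowing $y^*_{-i}$ is the same as knowing $\zeta$ and $(Sy^*)_{N^c}$. Also $v-y_i^*$ is a known function of $y^*_{-i}$. The conditional mean of $v$ given $y^*_{-i}$ is a function $M_\omega(\zeta)$. Put
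$$\hat M=\int_0^1\hat Q_i(\tau|y^*_{-i})\,d\tau+v-y_i^*.$$
Then the risk at site $i$ is at least $E|\hat M-M_\omega|$.

Let $\nu$ be the $N(0,I/2)$ law on $b^\perp$. Given $\omega$, the vector $\zeta$ is independent of $(y,(Sy^*)_{N^c})$, and its law is at least $c\nu$. For a fixed $\lambda^*\in\mathbb R^N$, define
$$\vartheta_i(\omega)=\int M_\omega(\zeta)\ee^{-\ii\zeta^\top\lambda^*}d\nu(\zeta).$$
Define $\hat\vartheta_i$ in the same way from $\hat M$, holding $y$ and $(Sy^*)_{N^c}$ fixed. Then $\hat\vartheta_i$ is a statistic of $(y,y^*)$, and the risk at site $i$ is at least $cE|\hat\vartheta_i-\vartheta_i|$.

\textit{Step 3: proof of (i).} Take $\lambda^*=0$. The errors are normal, so $|b_i(\rho)|^2\vartheta_i=(S^\top m)_i$. The matrix $(S^\top)^{-1}$ has norm at most $2$ on $\ell^1$. Hence the $\hat\vartheta_i$ yield a statistic $\hat m$ with $\sum_j|\hat m_j-m_j|\le C\sum_i|\hat\vartheta_i-\vartheta_i|$. At a good site, one bit changes $m_j$ by at least $c_1h^r/L$. Now \eqref{assouad} gives the lower bound $ch^r=cn^{-r/(2r+1)}$.

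\textit{Step 4: proof of (ii).} Let $j$ be good and $i=i(j)$. Put $\lambda^*_j=\Omega$, $\lambda^*_i=a\Omega+1$, and let the other entries be zero. Then $b^\top\lambda^*=1$. Expand
$$\prod_{l\in N}f(x_l)\propto\ee^{-|x|^2/2}\sum_\lambda\epsilon^{|\lambda|_0}\ee^{\ii\lambda^\top x},\qquad\lambda\in\{0,\pm\Omega,\pm(a\Omega+1)\}^N,$$
where $|\lambda|_0$ counts the nonzero entries. Since $1/(2L)\le|a|\le1/2$, distinct vectors $\lambda$ are at least $c\Omega$ apart.

Write $m_N=m_\perp+bm_\parallel$ with $m_\perp\perp b$; both parts are $O(1/\Omega)$. Let $k_\lambda=\exp\{-(b^\top\lambda)^2/(2|b|^2)\}$. Gaussian integration in $v$ gives
$$M_\omega(\zeta)=m_\parallel+\frac{\ii|b|^{-2}\sum_\lambda\epsilon^{|\lambda|_0}(b^\top\lambda)k_\lambda\ee^{\ii\lambda^\top(\zeta-m_\perp)}}{\sum_\lambda\epsilon^{|\lambda|_0}k_\lambda\ee^{\ii\lambda^\top(\zeta-m_\perp)}} .$$
If $|\lambda|_0=1$, then $k_\lambda\le\ee^{-c\Omega^2}$. So the numerator is $O(\epsilon^2)$ and the denominator is $1+O(\epsilon^2)$. The ratio therefore equals its numerator up to $O(\epsilon^4)$.

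Integration against $\ee^{-\ii\zeta^\top\lambda^*}d\nu$ replaces $\ee^{\ii\lambda^\top\zeta}$ by $\exp\{-|(\lambda-\lambda^*)_\perp|^2/4\}$. If $\lambda\ne\lambda^*$, then either this factor or $k_\lambda$ is at most $\ee^{-c\Omega^2}$, because $b^\top\lambda^*=1$. Hence
$$\vartheta_i(\omega)=\ii\epsilon^2|b|^{-2}\ee^{-1/(2|b|^2)}\,\ee^{-\ii\Omega(m_j+am_i)}+O(\epsilon^4+\Omega^{-1}).$$
The remainder is $o(\epsilon^2)$, since $0<s<1/2$.

Flip the bit of the bump at $U_j$. The phase $\Omega(m_j+am_i)$ changes by $\pm c_1(Z_{j1}+\theta aZ_{i1})$ for some $\theta\in[0,1]$. By the choice of the sign of $\rho$, the modulus of this change lies between $c_1/L$ and $2c_1L\le1$. Thus $\vartheta_i$ changes by at least $c\epsilon^2$, and \eqref{assouad} bounds the risk at site $i$ below by $c\epsilon^2$. The degrees are bounded, so at least $cn$ distinct sites $i$ arise in this way. Finally, $\epsilon^2=n^{-2sr/(2sr+1)}$. \hfill$\square$

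\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \textit{J. Roy. Statist. Soc. B} 36, 192--236.
\item Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \textit{Duke Math. J.} 113, 399--419.
\item Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. \textit{J. Econometrics} 132, 491--525.
\item Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. \textit{Canad. J. Statist.} 41, 617--636.
\item Dai, X., Li, S. and Tian, M. (2016). Quantile regression for partially linear varying coefficient spatial autoregressive models. arXiv:1608.01739.
\item Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.
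\item Frees, E. W. (1994). Estimating densities of functions of observations. \textit{J. Amer. Statist. Assoc.} 89, 517--525.
\item Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. \textit{J. Funct. Anal.} 76, 110--125.
\item Goulard, M., Laurent, T. and Thomas-Agnan, C. (2017). About predictions in spatial autoregressive models: optimal and almost optimal strategies. \textit{Spatial Econ. Anal.} 12, 304--325.
\item Gouri\'eroux, C. and Jasiak, J. (2024). Nonlinear fore(back)casting and innovation filtering for causal-noncausal VAR models. arXiv:2205.09922.
\item Gupta, A. and Hidalgo, J. (2023). Nonparametric prediction with spatial data. \textit{Econometric Theory} 39, 950--988.
\item Hallin, M., Lu, Z. and Yu, K. (2009). Local linear spatial quantile regression. \textit{Bernoulli} 15, 659--686.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \textit{Statistical Estimation: Asymptotic Theory}. Springer.
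\item Kelejian, H. H. and Prucha, I. R. (2007). The relative efficiencies of various predictors in spatial econometric models containing spatial lags. \textit{Reg. Sci. Urban Econ.} 37, 363--374.
\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \textit{Econometrica} 72, 1899--1925.
\item Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \textit{Ann. Probab.} 28, 863--884.
\item Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \textit{Ann. Statist.} 35, 815--843.
\item Schumaker, L. L. (1981). \textit{Spline Functions: Basic Theory}. Wiley.
\item Su, L. and Jin, S. (2010). Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. \textit{J. Econometrics} 157, 18--33.
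\item Tao, T. and Vu, V. (2006). \textit{Additive Combinatorics}. Cambridge University Press.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13, 768--774.
\end{list}

\end{document}
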